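# Instance Discrimination Needs Logarithmically Many Views to Invert the Data Generating Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Parametric instance discrimination (DIET) gives every training instance its own label and its own classifier row. For von Mises–Fisher clusters, minimizers of its population loss are known to recover the latent variables linearly. That loss averages over infinitely many views of each instance. We ask what is learned from $n$ views of each of $N$ instances, and find a transition at $n\asymp\ln N$. Take unit-normalized embeddings of the latent dimension $d$. Above a constant multiple of $\ln N$, near-optimal encoders recover the latents up to an orthogonal map, with squared error $O(\ln n/n)$ plus a multiple of the optimization error. Below another constant multiple, every near-optimal encoder has linear-probe score $R^2\le 2/d+O(\ln n/n)$. Thus adding instances at a fixed number of views destroys identifiability, even when the encoder cannot adapt to the sample. The cause is a memorization law: the best loss at embedding width $m$ is $(1-\lfloor m/2\rfloor/n)_+\ln N+O(1)$, uniformly in $n\le N$, and encoders that read a single scalar achieve it. Bounding the classifier weights removes the transition.

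## 1 Introduction

Instance discrimination is one of the simplest ways to learn a representation without labels. A classifier is shown an augmented view and must name the training instance it came from (Dosovitskiy et al., 2014). DIET does this with an encoder, a bias-free linear head and the cross-entropy loss (Ibrahim et al., 2024). Reizinger et al. (2025) explained its success through a cluster-centric data generating process (DGP). At the population optimum, the encoder is linear in the latents, and the rows of the head collapse to one vector per cluster.

The collapse happens because instances of one cluster have the same distribution of views. With finitely many views, those instances have different samples, and each has a private row with which to exploit the difference. A larger dataset does not dilute this effect, because every new instance brings a new row. The relevant resource is the number of views per instance, which in practice is the number of epochs.

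We determine the order of the number of views that is needed. Our **contributions** are:

- We prove that DIET inverts the DGP when $n\ge C_0\ln N$, and that all its near-optimal encoders fail to do so when $n$ is large but at most $\gamma_0\ln N$ (Thm. 1);
- We compute the optimal finite-view loss at every width, up to an additive constant (Thm. 2);
- We prove that, below the threshold, each memorized view costs two linearly decodable dimensions, so that extra width does not help (Thm. 3);
- We give a recovery bound for every width, and show that bounded heads need a number of views that does not grow with $N$ (Thm. 4).

## 2 Background

**Identifiability through classification.** Linear identifiability from an auxiliary classification task goes back to nonlinear ICA (Hyvärinen & Morioka, 2016). It was proved for InfoNCE by Zimmermann et al. (2021) and for DIET by Reizinger et al. (2025). Zhou & Klindt (2026) treat widths above and below the latent dimension. Nielsen et al. (2026) and Nelson et al. (2026) study approximate identifiability. These results concern population quantities. Lyu & Fu (2022) give finite-sample bounds for contrastive nonlinear ICA in terms of the complexity of the model class. We know of no earlier threshold for the number of views when the head grows with the dataset.

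**Incidental parameters.** One nuisance parameter per unit can make maximum likelihood inconsistent (Neyman & Scott, 1948). In regular panel models the bias is $O(1/n)$, however many units there are (Hahn & Newey, 2004). A condition of the form $\ln N/n\to0$ appears for the Rasch model, where all unit parameters are estimated uniformly well (Haberman, 1977). In our setting it is the *shared* parameter, the encoder, that fails, and it can fail while $n\to\infty$.

**Neighborly polytopes.** A linear functional can single out any $k$ points on the moment curve in $\mathbb R^{2k}$ (Gale, 1963). This has been applied to multi-label output layers (Grivas et al., 2024), retrieval (Wang et al., 2026) and language models (Zucchet et al., 2026). Our zero-loss construction for $m\ge2n$ is that classical argument. Our results also cover $m<2n$, where exact selection is impossible and $N$ functionals compete in one softmax. The lower bound on the loss combines Shtarkov's (1987) sum, random sampling in the manner of Clarkson & Shor (1989), and shallow cuttings (Matoušek, 1992).

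## 3 Theory

**Motivation.** An unrestricted encoder that is fitted to a finite sample can memorize it, which says nothing about DIET in particular. We therefore choose the encoder by its *expected* training loss and let only the head adapt to the sample. A loss without instance-specific parameters, such as InfoNCE, would then reduce to its population version. For DIET, a question remains:

> *How many views of each instance are needed before the objective prefers the true latents?*

**Results overview.** §3.2 states the threshold. §3.3 explains the failure below it through the memorization capacity of the head. §3.4 extends the recovery guarantee. All proofs are in Appx. A.

### 3.1 Setup

We use the DGP of Reizinger et al. (2025), with finitely many views.

**Assumptions 1 (vMF clusters with $n$ views per instance).** Let $d\ge2$, $\kappa>0$, $\pi_0>0$, $N\ge8$ and $2\le n\le N$.

1. Finitely many cluster vectors $v_c\in\mathbb S^{d-1}$ affinely span $\mathbb R^d$.
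2. Instance $i\in[N]$ has a class $c(i)$, and every class has at least $\pi_0N$ instances.
3. The $M=Nn$ latents $z_{il}\in\mathbb S^{d-1}$, for $i\in[N]$ and $l\in[n]$, are independent. The density of $z_{il}$ is $p_{c(i)}$, where $p_c(z)\propto e^{\kappa\langle v_c,z\rangle}$.
4. The views are $x_{il}=g(z_{il})$, with $g$ continuous and injective.

**The finite-view objective.** We identify a continuous encoder $f$ of width $m$ with $h=f\circ g:\mathbb S^{d-1}\to\mathbb R^m$. Every continuous $h$ arises this way, since $g$ is a homeomorphism onto its image. For a head $W$ with rows $w_1,\dots,w_N\in\mathbb R^m$, which absorb the temperature, put

$$
q_W(i\mid u)=\frac{e^{\langle w_i,u\rangle}}{\sum_je^{\langle w_j,u\rangle}},\qquad
\widehat L(h,W)=-\frac1M\sum_{i,l}\ln q_W\big(i\mid h(z_{il})\big),
$$

$$
\mathcal L(h)=\mathbb E\,\inf_W\widehat L(h,W).
$$

An encoder is *$\varepsilon$-optimal* in a class if $\mathcal L(h)$ is within $\varepsilon\ge0$ of the infimum over that class. Unit-normalized and unnormalized encoders correspond to cases C2 and C4 of Reizinger et al. (2025).

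**Measuring recovery.** A single latent $z$ is always drawn from $\bar p=\frac1N\sum_ip_{c(i)}$. Let $\tilde z=\operatorname{Cov}(z)^{-1/2}(z-\mathbb Ez)$. The score of the best affine probe is

$$
R^2(h)=1-\frac1d\min_{A,b}\mathbb E\,|Ah(z)+b-\tilde z|^2 .
$$

The letters $C$ and $\gamma$, with or without subscripts, denote positive constants that depend only on $m,d,\kappa,\pi_0$ and the cluster vectors. They never depend on $N$, $n$ or the encoder. Those without subscripts may change from line to line.

### 3.2 Main result: the threshold is of order $\ln N$

**Theorem 1 (View threshold).** *Let Assumptions 1 hold with $d\ge3$, and consider unit-normalized encoders of width $d$.*

*(a) If $n\ge C_0\ln N$, every $\varepsilon$-optimal encoder satisfies*

$$
\min_{O\text{ orthogonal}}\mathbb E\,|h(z)-Oz|^2\le C\Big(\varepsilon+\frac{\ln n}n\Big),
\qquad
R^2(h)\ge1-C\Big(\varepsilon+\frac{\ln n}n\Big).
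$$

*(b) If $n\le\gamma_0\ln N$, every $1$-optimal encoder satisfies*

$$
R^2(h)\le\frac2d+C\,\frac{\ln n}n .
$$

In particular, fix a large $n$ and let the dataset grow. Recovery is nearly perfect for $n\le N\le e^{n/C_0}$. Once $N\ge e^{n/\gamma_0}$, at most about two of the $d$ latent dimensions remain decodable by least squares.

**Intuition.** A row can describe the cluster of its instance. This saves a bounded amount of loss on each of the $n$ views. The row can instead point at a few particular views so precisely that no other row competes for them. This saves $\ln N$ on each of those views. The two savings are comparable when $n\asymp\ln N$, and they require different encoders.

### 3.3 The head memorizes $\lfloor m/2\rfloor$ views per instance

**Theorem 2 (Optimal finite-view loss).** *Let Assumptions 1 hold, let $m\ge2$, and put $r=\lfloor m/2\rfloor$.*

*(a) Over unnormalized encoders of width $m$,*

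$$
\Big(1-\frac rn\Big)_+\ln N-C\;\le\;\inf_h\mathcal L(h)\;\le\;\Big(1-\frac rn\Big)_+\ln N .
$$

*The upper bound holds already for encoders that depend only on $\phi(z)$, where $\phi$ is any prescribed continuous scalar with an atomless law.*

*(b) Every encoder that is linear in $z$ has $\mathcal L(h)\ge\ln N-C-C\,\dfrac{\ln\ln N}n$.*

For every fixed $n\ge2$, the true latents therefore lose by order $\ln N$ to functions of one arbitrary scalar. Counting parameters would suggest a saving of $m\ln N/n$. The sharp coefficient $\lfloor m/2\rfloor$ is what lets us pass from the existence of bad encoders to a statement about all near-optimal ones.

**Theorem 3 (Memorization displaces the latents).** *Let Assumptions 1 hold with $n\le\gamma_0\ln N$, and let $0\le k\le m/2$ be an integer. For every encoder of width $m$,*

$$
\mathcal L(h)\le\Big(1-\frac kn\Big)\ln N+1
\quad\Longrightarrow\quad
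d\cdot R^2(h)\le m-2k+C\,\frac{\ln n}n .
$$

*In particular, for every fixed even width, however large, all $1$-optimal unnormalized encoders have $R^2(h)\le C\ln n/n$.*

**Intuition.** To single out a view, a logit must be very large there compared with its competitors. On almost all other views, the logits must remain comparable. A coordinate used for memorization is therefore negligible on most of the data, and so is almost uncorrelated with $z$. Memorizing $k$ views requires $2k$ such coordinates.

### 3.4 Recovery at other widths and with bounded heads

An unnormalized encoder may take rare, very large values, so we use the truncated error

$$
\operatorname{err}(h)=\inf_{A\in\mathbb R^{d\times m}}\mathbb E\min\{1,|Ah(z)-z|^2\}.
$$

**Theorem 4 (Recovery).** *Let Assumptions 1 hold.*

*(a) Every $\varepsilon$-optimal unnormalized encoder of width $m\ge d$ has $\operatorname{err}(h)\le C(\varepsilon+\ln N/n)$.*

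*(b) Restrict the heads in the definition of $\mathcal L$ to $|w_i|\le\beta$, for a fixed $\beta\ge\kappa$. Then the conclusion of Thm. 1(a) holds for unit-normalized encoders of width $d$ and all $2\le n\le N$, with $C$ depending also on $\beta$.*

## 4 Discussion

**Limitations.** We locate the transition only up to a constant factor, and our constants depend on the dimensions. The results concern global near-optima in exact arithmetic, without weight decay or label smoothing. The encoders that achieve the sharp coefficient have an enormous dynamic range. Appx. A.1 gives a simple encoder, independent of $N$, that already saves order $\ln N/n$, but its head is still unbounded. We report no experiments and make no claim about what gradient descent finds. Finally, a small $R^2$ rules out least-squares probes, but not robust or nonlinear ones.

**Implications for self-supervised learning.** In the population theory, a free temperature is harmless. With finitely many views, it decides whether enlarging the dataset can destroy the representation: compare Thm. 1(b) with Thm. 4(b). Also, a lower training loss need not indicate better features, even for an encoder that has never seen the training set.

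**Conclusion.** With an unconstrained head, order $\ln N$ views per instance are necessary and sufficient for DIET to invert the cluster-centric DGP. With fewer views, the objective spends the embedding dimensions on memorization, at two dimensions per view.

**Future work.** It remains open whether there is a single critical value of $n/\ln N$, or whether the latent dimensions are lost in several stages.

## A Proofs

Densities are taken with respect to the uniform probability measure on the sphere. Each of $p_c$, $\bar p$ and $p_c/\bar p$ lies in $[e^{-2\kappa},e^{2\kappa}]$. Hence $|\tilde z|\le C$, and

$$
I:=\frac1N\sum_i\mathrm{KL}(p_{c(i)}\,\|\,\bar p)\le2\kappa .
$$

We use three elementary facts.

- **(F1)** Adding one vector to all rows does not change the loss. Moving each row by at most $\epsilon$ changes the loss at an embedding $u$ by at most $2\epsilon|u|$.
- **(F2)** The loss at an embedding $u$ with label $i$ is at least $\max_j\langle w_j-w_i,u\rangle\ge0$. The zero head has loss $\ln N$, so only heads with $\widehat L\le\ln N$ matter in the infimum.
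- **(F3)** Any $\nu$ affine functions on $\mathbb R^D$ have at most $(2\nu+1)^D$ sign vectors.

### A.1 Encoders that memorize

**Lemma 1.** *Let $1\le k\le n$, let $\phi$ be continuous with an atomless law, and put $h_\lambda=(y,y^2,\dots,y^{2k})$ with $y=e^{\lambda\phi(z)}$. Then*

$$
\limsup_{\lambda\to\infty}\mathcal L(h_\lambda)\le(1-k/n)\ln N .
$$

*Proof.* Almost surely, the $M$ values of $\phi$ are distinct. Let $S_i$ consist of the $k$ views of instance $i$ with the largest values of $\phi$, and define

$$
P_i(y)=1-\prod_{a\in S_i}(1-y/y_a)^2 .
$$

This polynomial has degree $2k$ and no constant term. So for any $B>0$ there is a row $w_i$ with $\langle w_i,h_\lambda\rangle=BP_i(y)$.

For a view $b\in S_i$ we have $P_i(y_b)=1$. For any other view $b$ in the sample, let $\lambda\to\infty$. If $\phi_b$ is below all values of $\phi$ on $S_i$, every factor tends to $1$, and $P_i(y_b)\to0$. Otherwise every factor tends to $1$ or $\infty$, at least one of them to $\infty$, and $P_i(y_b)\to-\infty$.

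Thus each view in $S_i$ has limiting loss at most $\ln(1+Ne^{-B})$. At each remaining view of instance $i$, the correct logit tends to $0$ and no logit has a positive limit, so the limiting loss is at most $\ln N$. Since $B$ is arbitrary, $\limsup_\lambda\inf_W\widehat L\le(1-k/n)\ln N$ almost surely. As $\inf_W\widehat L\le\ln N$, the reverse Fatou lemma finishes the proof. ∎

Taking $k=\min(r,n)$ and padding with zeros proves the **upper bound in Thm. 2(a)**.

We can also rescale $h_\lambda$ into the unit ball and append a coordinate that makes its norm $1$. This gives

$$
\inf_{h\text{ unit-normalized, width }d}\mathcal L(h)\le(1-k/n)\ln N
\qquad\text{for }k\le\min\{\lfloor(d-1)/2\rfloor,\,n\}. \tag{1}
$$

*Remark (an encoder independent of $N$).* Let $h=(y,y^2,y^3)$ with $y=\max(\phi-\tau,0)$, where $\{\phi>\tau\}$ has uniform measure $e^{-2\kappa}/(2n)$. With probability at least $e^{-4\kappa}/4$, instance $i$ has exactly one view with $y>0$, say with value $y_i$. Give each such instance the logit

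$$
B(2y/y_i-y^2/y_i^2)-B'y(y-y_i)^2,
$$

and give all other instances the logit $0$. For large $B'$, the displayed logit equals $B$ at the chosen view and is nonpositive at every other view in the sample. Letting $B\to\infty$ gives $\mathcal L(h)\le(1-e^{-4\kappa}/(4n))\ln N$.

### A.2 Containers for light sets

We use the following published result.

**Shallow cutting theorem** (Matoušek, 1992). *Let $m\ge2$ and $1\le k\le\nu$, and take $\nu$ non-vertical hyperplanes in general position in $\mathbb R^m$. The points with at most $k$ hyperplanes below them can be covered by $O_m((\nu/k)^{\lfloor m/2\rfloor})$ closed, possibly unbounded, simplices, the interior of each of which meets at most $k$ hyperplanes.*

**Lemma 2.** *Let $m\ge0$. Take finitely many pairs $(u_b,\theta_b)\in\mathbb R^m\times\mathbb R$ with positive weights $\mu_b$ that sum to $1$, and put $S(w)=\{b:\langle w,u_b\rangle>\theta_b\}$. For every $\epsilon\in(0,1]$ there are at most $C\epsilon^{-\lfloor m/2\rfloor}$ sets, called containers, each of weight at most $C\epsilon$, such that every $S(w)$ of weight at most $\epsilon$ lies in one of them. Here $C$ depends only on $m$.*

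*Proof.* The cases $m=0$ and $\epsilon>1/3$ are trivial. List one $w$ for each of the finitely many sets $S(w)$ of weight at most $\epsilon$. We may assume the list contains some $w_0$.

Increase every $\theta_b$ slightly, without changing the listed sets. Now $\theta_b>\langle w_0,u_b\rangle$ for $b\notin S(w_0)$. Put $g_b=u_b/(\theta_b-\langle w_0,u_b\rangle)$ for these $b$, and $g_b=0$ for the others. Then

$$
S(w)\setminus S(w_0)=\{b:\langle w-w_0,g_b\rangle>1\}.
$$

We will add $S(w_0)$ to every container. So it suffices to cover finitely many sets of weight at most $\epsilon$ that are cut from the points $g_b$ by open halfspaces. For $m=1$ these sets form two chains, and the two maximal sets suffice.

Let $m\ge2$. Perturb the halfspaces, without changing the sets, so that their boundaries are non-vertical and avoid all $g_b$. By reflection it suffices to treat lower halfspaces. For large $\nu$, replace each $g_b$ by $\lceil\nu\mu_b\rceil$ nearby copies in general position. There are between $\nu$ and $2\nu$ copies in total, and each halfspace contains at most $k=\lceil2\epsilon\nu\rceil\le3\epsilon\nu$ of them.

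Point–hyperplane duality turns the copies into hyperplanes and each halfspace into a point $\xi$ that lies on none of them. The copies in the halfspace become the hyperplanes below $\xi$. Apply the shallow cutting theorem, and keep the simplices that contain such a point $\xi$.

A hyperplane that passes strictly below some point of such a simplex either meets its interior or passes below $\xi$. So there are at most $2k$ of these hyperplanes. Let the container of the simplex consist of those $b$ all of whose copies are among them. Its weight is at most $2k/\nu\le6\epsilon$, and it contains every listed set whose dual point lies in the simplex. ∎

### A.3 The capacity of a softmax head

**Proposition 1.** *Let $m\ge1$ and $r=\lfloor m/2\rfloor$. Let $\mathcal A\subseteq\mathbb R^m$ be a deterministic union of $Q$ affine subspaces of dimension $m'$, and put $r'=\lfloor m'/2\rfloor$. Let $\eta(W)$ be the fraction of rows of $W$ outside $\mathcal A$. For every encoder $h$ of width $m$,*

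$$
\mathbb E\sup_W\Big[\ln N-\widehat L(h,W)-r\,\eta(W)\frac{\ln N}n\Big]\le\frac{r'\ln N+C\ln Q}n+C .
$$

Taking $\mathcal A=\mathbb R^m$, and using $\mathcal L\ge0$, proves the **lower bound in Thm. 2(a)**.

*Proof.* **Step 1: Truncating the likelihood.** Let $T=\lceil\frac12\ln N\rceil$. Then $T\ge2$ and $1\le\ln N/T\le2$. Define

$$
\rho_W(i,u)=\min\big\{e^T,\max\{1,Nq_W(i\mid u)\}\big\}.
$$

Since $Nq_W\le N$, we have $\ln(Nq_W)\le\frac{\ln N}T\ln\rho_W$. The supremum in the proposition is therefore at most $\frac{\ln N}T\cdot\frac FM$, where

$$
F=\sup_W\Big[\sum_{i,l}\ln\rho_W(i,h(z_{il}))-rTN\eta(W)\Big].
$$

It suffices to prove

$$
\mathbb EF\le r'TN+CN\ln Q+CM. \tag{2}
$$

Steps 2–4 establish the following deterministic bound. For any $u_1,\dots,u_M\in\mathbb R^m$,

$$
\sum_{\sigma:[N]\times[n]\to[M]}\ \sup_W\ e^{-rTN\eta(W)}\prod_{i,l}\rho_W(i,u_{\sigma(i,l)})\le Q^{CN}e^{r'TN}(CM)^M. \tag{3}
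$$

**Step 2: Replacing the normalizers by thresholds that depend on few rows.** Fix $W$. Let $\pi_a(x)$ be the fraction of rows with $\langle w_i,u_a\rangle>x$. Sample $s=\lceil32e^T\ln M\rceil$ rows uniformly with replacement, and let $\hat\pi_a(x)$ be the corresponding fraction in the sample.

As $a$ and $x$ vary, at most $M(N+1)$ sets of rows occur. For each of them, Chernoff's bounds show that each inequality in

$$
\hat\pi_a(x)\le2\pi_a(x)+e^{-T},\qquad\pi_a(x)\le2\hat\pi_a(x)+e^{-T}
$$

fails with probability at most $\exp(-se^{-T}/8)\le M^{-4}$. So we can fix a sample $\xi=(\xi_1,\dots,\xi_s)$ of rows for which they all hold.

Put $\Psi_a(x)=\sum_{t=0}^Te^t\pi_a(x+t)$, and define $\hat\Psi_a$ in the same way from $\hat\pi_a$. Then $\hat\Psi_a\le2\Psi_a+2$ and $\Psi_a\le2\hat\Psi_a+2$. Define

$$
\theta_a=\min\{x:\hat\Psi_a(x)\le6\}.
$$

The right-continuous step function $\hat\Psi_a$ decreases from at least $1+e+e^2>6$ to $0$. So the minimum exists and lies at a jump:

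$$
\theta_a=\langle\xi_{j(a)},u_a\rangle-t(a)\quad\text{for some }j(a)\in[s],\ t(a)\in\{0,\dots,T\}. \tag{4}
$$

Let $\Lambda_a=\ln\big(\frac1N\sum_ie^{\langle w_i,u_a\rangle}\big)$. Summing a geometric series gives $\Psi_a(\Lambda_a)\le\frac2N\sum_ie^{\langle w_i,u_a\rangle-\Lambda_a}=2$, so $\hat\Psi_a(\Lambda_a)\le6$. Hence

$$
\theta_a\le\Lambda_a,\qquad\Psi_a(\theta_a)\le14 .
$$

Give each pair $(a,t)\in[M]\times\{0,\dots,T\}$ the weight $e^t$, and put

$$
S(w)=\{(a,t):\langle w,u_a\rangle>\theta_a+t\}.
$$

For a set $B$ of pairs, let $U_B(a)=1+\sum_{t:(a,t)\in B}e^{t+1}$. We claim that

$$
\frac1N\sum_i\operatorname{weight}S(w_i)\le14M,\qquad\rho_W(i,u_a)\le U_{S(w_i)}(a). \tag{5}
$$

The left side of the first inequality equals $\sum_a\Psi_a(\theta_a)$. For the second, let $x=\ln(Nq_W(i\mid u_a))=\langle w_i,u_a\rangle-\Lambda_a$. If $x\le0$, then $\rho_W=1$. Otherwise $t=\min(T,\lceil x\rceil-1)$ satisfies $(a,t)\in S(w_i)$ and $e^{t+1}\ge\rho_W$.

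**Step 3: Counting the set systems.** Let $A$ range over $\mathbb R^m$ and the $Q$ given subspaces, and put $\mathcal S_A=\{S(w):w\in A\}$. Call the tuple $(\mathcal S_A)_A$ the *type* of $W$. We show that it is determined by the signs of at most $QM^C$ affine functions of $\xi\in\mathbb R^{sm}$, and that these functions do not depend on $W$.

First, take the functions $\langle\xi_j-\xi_{j'},u_a\rangle-t$ with integer $|t|\le T$. Their signs determine the order of the candidates in (4) and the value of $\hat\Psi_a$ at each candidate. So they determine a valid choice of $j(a)$ and $t(a)$.

Given this choice, a set of pairs belongs to $\mathcal S_A$ exactly when a finite system of strict and weak linear inequalities has a solution $w\in A$. Each inequality compares $\langle w,u_a\rangle$ with $\langle\xi_j,u_a\rangle+t$, for some $a$, $j$ and integer $|t|\le T$.

By Helly's theorem, the system is solvable exactly when all its subsystems of size at most $m+1$ are. By Fourier–Motzkin elimination, the solvability of such a subsystem is decided by the signs of at most $C$ affine functions of $\xi$. Over all $A$, there are at most $QM^C$ possible subsystems. This proves the assertion.

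Since $n\le N$, we have $s\ln M\le C\sqrt N\ln^2N\le CN$. By (F3), there are at most $(2Q)^{CN}$ types.

**Step 4: Summing over containers.** The total weight $\Omega$ of all pairs is at most $2Me^T$. For each type, each $A$ and each integer $j\ge0$, apply Lemma 2 within $A$, with normalized weights and

$$
\epsilon=\min(1,2^jM/\Omega)\ge e^{-T}/2 .
$$

Use any one choice of thresholds that realizes the type. This is legitimate because the covering property depends only on $\mathcal S_A$. We obtain at most $Ce^{r'T}$ containers for each given subspace, and at most $Ce^{rT}$ for $\mathbb R^m$. Every container $B$ satisfies $\sum_aU_B(a)\le C2^jM$.

For a head $W$, let $j_i\ge0$ be the least integer with $\operatorname{weight}S(w_i)\le2^{j_i}M$. By (5), $\frac1N\sum_i2^{j_i}\le29$. The AM–GM inequality gives $\prod_i2^{j_i}\le29^N$, so $\sum_ij_i\le5N$. Hence at most $2^{6N}$ vectors $(j_i)$ occur.

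Choose a container $B_i\supseteq S(w_i)$ at level $j_i$. Take it from a subspace containing $w_i$ if $w_i\in\mathcal A$, and from $\mathbb R^m$ otherwise. Each row of the second kind carries a factor $e^{-rT}$ in (3). By (5), $\rho_W(i,u_a)\le U_{B_i}(a)$.

We now bound the supremum in (3) by the sum over types, vectors $(j_i)$ and containers. For a fixed type and a fixed vector, the sum over containers and maps $\sigma$ factorizes over the rows. It is at most

$$
\prod_{i=1}^N\big(CQe^{r'T}+Ce^{rT}e^{-rT}\big)\,(C2^{j_i}M)^n\le Q^Ne^{r'TN}(CM)^M .
$$

Multiplying by the numbers of types and vectors proves (3).

**Step 5: Changing the measure.** Let $P_0$ be the law under which all $M$ latents are independent with density $\bar p$. By exchangeability, (3) and $M!\ge(M/e)^M$,

$$
\mathbb E_{P_0}e^F\le\frac{Q^{CN}e^{r'TN}(CM)^M}{M!}\le Q^{CN}e^{r'TN}C^M .
$$

The true law has divergence $MI$ from $P_0$. The Donsker–Varadhan inequality gives $\mathbb EF\le MI+\ln\mathbb E_{P_0}e^F$, which proves (2). ∎

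### A.4 Nearly linear encoders have bounded heads

**Lemma 3.** *There are a constant $\gamma_1$ and an event of probability at least $1-Ce^{-\gamma N}$ on which the following holds. Suppose $h$ has width $d$ and $\frac1M\sum_{i,l}|h(z_{il})-Oz_{il}|\le\gamma_1$ for some orthogonal $O$. Then every $W$ with $\widehat L(h,W)\le\ln N$ satisfies $\max_{i,j}|w_i-w_j|\le C\ln N$.*

*Proof.* Let $K$ be a compact convex set of diameter $1$ that contains $0$. Its support function $s_K$ is nonnegative, convex, positively homogeneous and $1$-Lipschitz. Put

$$
D_i(K)=\frac1n\sum_ls_K(z_{il})-s_K\Big(\frac1n\sum_lz_{il}\Big)\in[0,1].
$$

The mean of $n\ge2$ points is the average of their pairwise midpoints. By convexity, $D_i(K)$ is therefore at least the average, over pairs of views $z,z'$, of

$$
\tfrac12\big[s_K(z)+s_K(z')-s_K(z+z')\big]\ge0 .
$$

For independent uniform $z$ and $z'$, the sum $z+z'$ is rotation invariant and has mean length at most $\sqrt2$. The displayed quantity then has mean at least $(1-2^{-1/2})\,\mathbb Es_K(z)$. Moreover, $\mathbb Es_K(z)\ge\frac12\mathbb E|z_1|$, where $z_1$ is the first coordinate, because $K$ contains a segment of length $1$. The true density of a pair is at least $e^{-4\kappa}$, so $\mathbb ED_i(K)\ge8\gamma_1$ for some constant $\gamma_1$.

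The sets $K$ have a finite $\gamma_1$-net in the Hausdorff metric, and $D_i$ is $2$-Lipschitz in that metric. By Hoeffding's inequality, with probability at least $1-Ce^{-\gamma N}$ we have $\frac1N\sum_iD_i(K)\ge4\gamma_1$ for all $K$.

Rotate $h$ and $W$ so that $O$ is the identity, and translate the rows so that $w_1=0$. Let $\Delta>0$ be the diameter of the set of rows, and take $K=\operatorname{conv}\{w_i\}/\Delta$. By (F2) and the Lipschitz property,

$$
\ln N\ge\widehat L(h,W)\ge\Delta\Big(\frac1N\sum_iD_i(K)-2\gamma_1\Big)\ge2\gamma_1\Delta .\qquad∎
$$

**Proof of Thm. 2(b).** A linear map can be absorbed into the head, so it suffices to treat $h(z)=z$. Let $\mathcal A$ be a $1$-net of the ball whose radius $C\ln N$ is given by Lemma 3. Then $m'=0$ and $\ln Q\le C\ln\ln N$.

On the event of Lemma 3, every head with $\widehat L\le\ln N$ can be translated and rounded into $\mathcal A$ at a cost of at most $2$, by (F1). Off that event, we use $\ln N-\widehat L\le\ln N$, which contributes at most $Ce^{-\gamma N}\ln N\le C$. The supremum in Prop. 1 is nonnegative, as is seen by taking all rows equal to one point of $\mathcal A$. So Prop. 1 gives the claim. ∎

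### A.5 Memorization displaces the latents

**Proof of Thm. 3.** Since $R^2\le1$, we may assume that $n$ exceeds any fixed constant, by enlarging $C$.

We may also assume $h\ne0$. Replace the coordinates of $h$ by an orthonormal basis of their span in $L^2(\bar p)$. This changes neither $\mathcal L$ nor $R^2$, and it does not increase the width. All bounds below remain valid if the width has decreased.

**Step 1: The directions in which rows can differ greatly.** Call an instance *typical* if its views meet every set of the form $\{z:\langle w,h(z)\rangle<b\}$ whose $\bar p$-probability exceeds $\delta$. These sets have VC dimension at most $m+1$, and $p_c\ge e^{-2\kappa}\bar p$. By the ε-net theorem (Haussler & Welzl, 1987), we can take $\delta=C\ln n/n$ so that each instance is typical with probability at least $1-1/n$.

By dominated convergence, there is a deterministic radius $\varrho$ such that restricting to $|w_i|\le\varrho$ raises $\mathcal L(h)$ by at most $1$. Put $B=n^2\ln N$ and

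$$
D=\big\{w:\ |w|\le2\varrho,\ \ \mathbb P(|\langle w,h(z)\rangle|>B)\le2\delta\big\}.
$$

This set is deterministic and contains $0$. It is compact by Fatou's lemma.

Choose $b_1,b_2,\ldots\in D$ greedily, so that $b_j$ has the largest possible distance $\lambda_j$ from the span of its predecessors. Continue as long as $\lambda_j\ge nB$. This gives $m'$ vectors. Let $V$ be their span and $e_1,\dots,e_{m'}$ their Gram–Schmidt basis. By construction, every point of $D$ is within $nB$ of $V$, and

$$
b_j=\lambda_je_j+\sum_{j'<j}\alpha_{jj'}e_{j'},\qquad|\alpha_{jj'}|\le\lambda_{j'}. \tag{6}
$$

**Step 2: These directions are almost uncorrelated with $z$.** Put $h_j=\langle e_j,h\rangle$. Outside an event of probability at most $2m\delta$, we have $|\langle b_j,h\rangle|\le B$ for all $j$. There, induction on (6) gives $\lambda_j|h_j|\le2^{j-1}B$, and so $|h_j|\le2^m/n$. Since $\mathbb Eh_j^2=1$, the Cauchy–Schwarz inequality yields

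$$
\mathbb E|h_j|\le2^m/n+\sqrt{2m\delta}\le C\sqrt\delta .
$$

For any orthonormal basis $(\psi)$ of the span of $1$ and the coordinates of $h$,

$$
d\cdot R^2(h)=\sum_\psi|\mathbb E[\tilde z\psi]|^2,
$$

and each term is at most $1$. For large $n$, the Gram matrix of $1,h_1,\dots,h_{m'}$ has least eigenvalue at least $1/2$. Start the basis by orthonormalizing these $m'+1$ functions. Since $\mathbb E\tilde z=0$ and $|\tilde z|\le C$, they contribute at most $2\sum_j|\mathbb E[\tilde zh_j]|^2\le C\delta$. At most $m-m'$ basis functions remain, so

$$
d\cdot R^2(h)\le m-m'+C\ln n/n. \tag{7}
$$

**Step 3: A low loss forces $m'\ge2k$.** Take a head with $|w_i|\le\varrho$ and $\widehat L\le\ln N$. At most $M\ln N/B=N/n$ views have loss above $B$. Call an instance *good* if it is typical and has no such view.

Let $i$ and $j$ be good. By (F2), all views of $i$ satisfy $\langle w_i-w_j,h\rangle\ge-B$. Since $i$ is typical, $\mathbb P(\langle w_i-w_j,h(z)\rangle<-B)\le\delta$. Exchanging $i$ and $j$ shows that $w_i-w_j\in D$.

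Let $\mathcal A$ be the union of the translates of $V$ by a $1$-net of the ball of radius $nB$ in $V^\perp$. Then $Q\le(3nB)^m$. If there is a good row, subtract it from all rows, and then move every good row by at most $1$ into $\mathcal A$.

By (F1), this changes the loss by at most $\frac2M\sum_{i,l}|h(z_{il})|$, which has mean at most $2\sqrt m$. The fraction of rows left outside $\mathcal A$ is at most $1/n$ plus the fraction of atypical instances. This bound does not depend on the head and has mean at most $2/n$. Prop. 1 therefore gives

$$
\ln N-\mathcal L(h)\le\Big(\lfloor m'/2\rfloor+\frac mn\Big)\frac{\ln N}n+C\,\frac{\ln(nB)}n+C .
$$

By hypothesis, the left side is at least $k\ln N/n-1$. Hence

$$
k\le\lfloor m'/2\rfloor+\frac mn+C\,\frac{\ln(n^3\ln N)}{\ln N}+C\,\frac n{\ln N}.
$$

The condition $2\le n\le\gamma_0\ln N$ forces $\ln N\ge2/\gamma_0$. For large $n$ and small $\gamma_0$, the last three terms therefore sum to less than $1$. Since $k$ is an integer, $m'\ge2k$, and (7) proves the implication.

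The last sentence of the theorem follows from Thm. 2(a) with $k=m/2$, since we may assume $n\ge m/2$. ∎

**Proof of Thm. 1(b).** Again we may assume $n\ge d$. Take $k=\lfloor(d-1)/2\rfloor$. By (1), every $1$-optimal unit-normalized encoder meets the hypothesis of Thm. 3, and $d-2k\le2$. ∎

### A.6 Recovery

Let $p(i\mid z)=p_{c(i)}(z)/(N\bar p(z))$ be the true posterior, and let $\widehat L_*$ be its empirical loss. Then $\mathbb E\widehat L_*=\ln N-I$. The choice $h(z)=z$, $w_i=\kappa v_{c(i)}$ realizes this posterior. So in Thms. 1(a) and 4, every $\varepsilon$-optimal encoder satisfies

$$
\mathcal L(h)\le\ln N-I+\varepsilon. \tag{8}
$$

The next lemma uses the standard Hellinger-affinity argument (Barron & Cover, 1991).

**Lemma 4.** *Let $\mathcal G$ be a family of at most $e^\Gamma$ heads that depends on the sample only through the unordered set of latents. If $\mathbb E\min_{W\in\mathcal G}\widehat L(h,W)\le\ln N-I+\varepsilon$ with $\varepsilon\ge0$, then*

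$$
\operatorname{err}(h)\le C\Big(\varepsilon+\frac\Gamma M+\frac{\ln n}n\Big).
$$

*Proof.* **Step 1: From the loss to the Hellinger distance.** Index the views by $a\in[M]$, and put

$$
H(W)=\frac1M\sum_{a}\sum_i\Big(\sqrt{q_W(i\mid h(z_a))}-\sqrt{p(i\mid z_a)}\Big)^2,
$$

$$
X=\frac M2\max_{W\in\mathcal G}\big[H(W)-\widehat L(h,W)+\widehat L_*\big].
$$

Consider first $M$ independent pairs $(y_a,z_a)$, with $y_a$ uniform on $[N]$ and $z_a\sim p_{c(y_a)}$. Given the latents, $\mathcal G$ is fixed, and each of its heads satisfies

$$
\mathbb E\Big[\prod_a\sqrt{q_W(y_a\mid h(z_a))/p(y_a\mid z_a)}\ \Big|\ z_1,\dots,z_M\Big]\le e^{-MH(W)/2}.
$$

Hence $\mathbb Ee^X\le e^\Gamma$ in this model.

Our design is this model conditioned on every label occurring exactly $n$ times. That event has probability $M!/(n!^NN^M)\ge(e\sqrt n)^{-N}$. By Jensen's inequality, $\mathbb EX\le\Gamma+N\ln(e\sqrt n)$ in our design. The loss minimizer $\widehat W\in\mathcal G$ therefore satisfies

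$$
\mathbb EH(\widehat W)\le\varepsilon+2\Gamma/M+C\ln n/n .
$$

**Step 2: From the Hellinger distance to a linear probe.** Write $q=q_{\widehat W}$. Every class $c$ contains an instance $i_c$ with

$$
\frac1M\sum_a\Big(\sqrt{Nq(i_c\mid h(z_a))}-\sqrt{Np(i_c\mid z_a)}\Big)^2\le H(\widehat W)/\pi_0 .
$$

Since $Np\in[e^{-2\kappa},e^{2\kappa}]$, we have $\min\{1,\ln^2(q/p)\}\le C(\sqrt{Nq}-\sqrt{Np})^2$. Also, for any two classes,

$$
\ln\frac{q(i_c\mid h)}{q(i_{c'}\mid h)}=\langle w_{i_c}-w_{i_{c'}},h\rangle,\qquad
\ln\frac{p(i_c\mid z)}{p(i_{c'}\mid z)}=\kappa\langle v_c-v_{c'},z\rangle .
$$

The vectors $v_c-v_{c'}$ span $\mathbb R^d$, so a fixed linear map recovers $z$ from the second family of log-ratios. Applying it to the first family gives a matrix $A$ with

$$
\frac1M\sum_a\min\{1,|Ah(z_a)-z_a|^2\}\le CH(\widehat W).
$$

The functions $\min\{1,|Ah(z)-z|^2\}$ are truncations of members of a vector space of bounded dimension. So they form a uniformly bounded VC-subgraph class of bounded index. By symmetrization and chaining, which require only independence, the expected uniform deviation of their sample averages from their $\bar p$-means is at most $C/\sqrt M$ (van der Vaart & Wellner, 1996). Finally, $\sqrt M\ge n$. ∎

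**Lemma 5.** *Every encoder that satisfies (8) has $\operatorname{err}(h)\le C(\varepsilon+\ln N/n)$.*

*Proof.* Consider the following affine functions of $W$:

$$
\langle w_j-w_i,h(z_a)\rangle-t/M,\qquad i,j\in[N],\ a\in[M],\ t\in\mathbb Z,\ |t|\le M^3 .
$$

Let $\mathcal G$ contain one head for each sign vector, chosen by a fixed measurable rule that ignores the labels. By (F3), we can take $\Gamma\le CN\ln M\le CN\ln N$.

Let $\widehat L(h,W)\le\ln N$, and let $W'\in\mathcal G$ have the same sign vector as $W$. For a view $a$ of instance $i$, put $\Delta_j=\langle w_j-w_i,h(z_a)\rangle$, and define $\Delta'_j$ likewise from $W'$. By (F2), $\Delta_j\le M\ln N<M^2$. So $\Delta_j'\le\max\{\Delta_j+1/M,-M^2\}$. Since $\sum_je^{\Delta_j}\ge1$,

$$
\sum_je^{\Delta'_j}\le\big(e^{1/M}+Ne^{-M^2}\big)\sum_je^{\Delta_j}\le e^{2/M}\sum_je^{\Delta_j}.
$$

Thus $\min_{\mathcal G}\widehat L\le\inf_W\widehat L+2/M$, and Lemma 4 applies. ∎

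This proves **Thm. 4(a)**.

**Lemma 6.** *If $h$ is unit-normalized of width $d$, then $\min_{O\text{ orthogonal}}\mathbb E|h(z)-Oz|^2\le C\operatorname{err}(h)$.*

*Proof.* Fix $A$, and put $E=\mathbb E\min\{1,|Ah-z|^2\}$.

Suppose $A$ has a singular value below $1/2$, with left singular vector $u$. Then $|\langle u,Ah\rangle|<1/2$, whereas $\langle u,z\rangle>3/4$ with probability at least $\gamma$. So $E\ge\gamma/16$, and the bound $CE$ holds trivially.

Otherwise $G=A^{-1}$ has norm at most $2$. Then $|h-Gz|\le\min\{3,2|Ah-z|\}$, so $\mathbb E|h-Gz|^2\le9E$. Since $|h|=|z|=1$,

$$
\mathbb E\big(z^\top(G^\top G-\mathrm{Id})z\big)^2=\mathbb E(|Gz|^2-1)^2\le81E .
$$

The lower bound on $\bar p$ and the equivalence of norms on symmetric matrices give $\|G^\top G-\mathrm{Id}\|\le C\sqrt E$. The orthogonal polar factor $O$ of $G$ then satisfies $\|G-O\|\le C\sqrt E$. Hence $\mathbb E|h-Oz|^2\le CE$. ∎

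**Proof of Thm. 1(a).** The claim is trivial unless $\varepsilon$ is below a small constant. For such $\varepsilon$ and large $C_0$, Lemmas 5 and 6 give an orthogonal $O$ with $\mathbb E|h-Oz|\le\gamma_1/2$. By Hoeffding's inequality and Lemma 3, with probability at least $1-Ce^{-\gamma N}$, every head with $\widehat L\le\ln N$ can be translated into a ball of radius $C\ln N$.

Let $\mathcal G$ consist of all heads with rows in a fixed $(1/n)$-net of this ball that contains $0$. Taking $C_0\ge1$, we have

$$
\Gamma\le CN\ln(n\ln N)\le CN\ln n .
$$

Using (F1) on the event above and the zero head off it,

$$
\mathbb E\min_{\mathcal G}\widehat L\le\mathcal L(h)+\frac2n+Ce^{-\gamma N}\ln N\le\mathcal L(h)+\frac Cn .
$$

Now (8) and Lemmas 4 and 6 give the first bound of Thm. 1(a). The probe $\operatorname{Cov}(z)^{-1/2}(O^\top h-\mathbb Ez)$, with the minimizing $O$, gives the second. ∎

**Proof of Thm. 4(b).** Let $\mathcal G$ consist of all heads with rows in a $(1/n)$-net of the ball of radius $\beta$. Then $\Gamma\le CN\ln n$, and by (F1) rounding costs at most $2/n$. Inequality (8) holds for the restricted objective because $\beta\ge\kappa$. Lemmas 4 and 6 finish the proof as before. ∎
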